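# A Fourier proof of the efficiency loss under the linearity condition

Claude

*Autonomous unpublished manuscript*

## Summary

Ma & Zhu (2013) found that inverse regression estimators gain efficiency when a conditional mean of the covariates is estimated by kernel smoothing, even though the linearity condition supplies it exactly. We give a short proof in which one bound on the empirical characteristic function controls the kernel estimator. No U-statistic theory or derivative of the kernel estimator is needed. The proof covers their general estimating equation, kernels and bandwidths. It assumes a weakened form of their density and bias conditions, and makes explicit the moment and identification conditions and the validity of the known form near the true parameter. The reduction in asymptotic covariance is nonnegative definite. We characterize when it is positive definite, verify this for sliced inverse regression and principal Hessian directions with Lipschitz regression functions, and show that it can fail for other equations.

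*Some key words*: Dimension reduction; Empirical characteristic function; Estimating equation; Kernel smoothing; Linearity condition.

## 1. Introduction

Most inverse regression methods rest on one or two assumptions about the covariates. Let $X\in\mathbb R^p$ be standardized, and let $\Pi_\beta$ project onto the columns of a $p\times d$ matrix $\beta$. The linearity condition is $E(X\mid\beta^TX)=\Pi_\beta X$, and the constant variance condition is $\operatorname{cov}(X\mid\beta^TX)=I_p-\Pi_\beta$. Sliced inverse regression (Li, 1991) uses the first, and principal Hessian directions (Li, 1992) uses both. Ma & Zhu (2012) dispensed with them by estimating these moments with kernels. Ma & Zhu (2013, Theorem 3) then showed that the kernel version has the smaller asymptotic covariance even when the conditions are true. Related paradoxes were studied by Henmi & Eguchi (2004) and Hitomi et al. (2008).

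Once both estimators are linearized, the comparison follows from Pythagoras' theorem. The work lies in linearizing the kernel version. Ma & Zhu (2013) combine uniform convergence rates (Mack & Silverman, 1982), a U-statistic projection, two lemmas of Zhu & Zhu (2007), and a Taylor expansion of the kernel estimator in $\beta$. General treatments of kernel plug-in estimators use V-statistics (Newey & McFadden, 1994) or empirical process theory (Escanciano et al., 2014).

We replace these tools by one observation. With sample size $n$ and bandwidth $h$, the random error of a kernel average has a Fourier transform whose absolute integral is about $n^{-1/2}h^{-d}$. That same integral, multiplied by about $n^{-1/2}$, bounds the effect of evaluating the error on the sample that produced it. The remainder is thus about $(nh^d)^{-1}$, which is negligible in the original bandwidth range, where $nh^{2d}\to\infty$. The index matrix enters the kernel only through the frequency, so uniformity in it needs no further argument.

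The first half of this observation goes back to Parzen (1962), and was used for regression by Bierens (1983) and Andrews (1995). Neumann & Reiß (2009) bound the empirical characteristic function over all frequencies, and Shen et al. (2019) use Fourier expansions to separate the variables of V-statistics. The influence functions below and their orthogonality are due to Ma & Zhu (2013). Our contribution is to obtain the whole expansion from Bernstein's inequality and standard real analysis.

The Appendix lists our conditions and compares them with the original ones. One correction to the original statement is necessary: strict positive definiteness requires a nondegeneracy condition, which we identify in § 3.

## 2. Some preliminaries

Let $(X_i,Y_i)$ $(i=1,\ldots,n)$ be independent copies of $(X,Y)$. The upper $d\times d$ block of $\beta$ is the identity, leaving $k=(p-d)d$ free entries. Candidate values $b$ have the same form, and in differences and derivatives we identify them with their vectors of free entries. They range over a compact convex neighbourhood $\mathcal B$ of $\beta$, which may be arbitrarily small.

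After vectorization, the general estimating equation (6) of Ma & Zhu (2013), with any number of summands, is
$$
\sum_{i=1}^n g(Y_i)\{a(X_i)-\mu_b(b^TX_i)\}=0,\qquad \mu_b(t)=E(a\mid b^TX=t).\tag{1}
$$
Here $a$ is a fixed vector function, and $g$ is a fixed matrix function with $k$ rows. The dimension reduction model is used only through
$$
E\{g(Y)\mid X\}=\bar g(\beta^TX)
$$
for some function $\bar g$. Sliced inverse regression has $a=X$. Principal Hessian directions has $a=\operatorname{vec}(XX^T)$ and $g=\{Y-E(Y)\}D$, with $D$ a constant matrix.

Write $\mathbb P_n$ for the sample average, $\mathbb P$ for expectation over a new observation with any estimated functions held fixed, and $\Delta_n=\mathbb P_n-\mathbb P$. The kernel estimator of $\mu_b$ is
$$
\hat\mu_b(t)=\mathbb P_n\{aK_h(b^TX-t)\}\big/\mathbb P_nK_h(b^TX-t),\qquad K_h(t)=h^{-d}K(t/h).
$$
The two estimating functions to be compared are
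$$
\tilde U(b)=\mathbb P_n[g\{a-\mu_b(b^TX)\}],\qquad \hat U(b)=\mathbb P_n[g\{a-\hat\mu_b(b^TX)\}].
$$
The first uses a known form of $\mu_b$. We take this form to be correct throughout $\mathcal B$; the original proof also needs it near $\beta$, because it differentiates the form in $b$.

Let $\tilde\beta,\hat\beta\in\mathcal B$ be any estimators for which $\tilde U(\tilde\beta)$ and $\hat U(\hat\beta)$ are $o_p(n^{-1/2})$. Exact roots are included. Put $U(b)=E\{\tilde U(b)\}$, so that $U(\beta)=0$, and let $A$ be the Jacobian of $U$ at $\beta$. Subtracting $E(g\mid b^TX)$ from $g$ leaves $U(b)$ unchanged, so this is the matrix $A$ of Ma & Zhu (2013).

## 3. Theoretical explanation of the efficiency loss

Define
$$
u=a(X)-\mu_\beta(\beta^TX),\qquad \xi=\bar g(\beta^TX)u,\qquad \psi_2=g(Y)u,\qquad \psi_1=\psi_2-\xi,
$$
and let $B_j=E(\psi_j\psi_j^T)$. We begin with the kernel version.

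**Theorem 1.** *Under Conditions A1–A6 in the Appendix,*
$$
\hat\beta-\beta=-A^{-1}\mathbb P_n\psi_1+o_p(n^{-1/2}).
$$
*Hence $n^{1/2}(\hat\beta-\beta)$ is asymptotically normal with mean zero and covariance $V_1=A^{-1}B_1(A^{-1})^T$.*

Using the known form changes only the influence function.

**Theorem 2.** *Under Conditions A1–A6,*
$$
\tilde\beta-\beta=-A^{-1}\mathbb P_n\psi_2+o_p(n^{-1/2}).
$$
*Hence $n^{1/2}(\tilde\beta-\beta)$ is asymptotically normal with mean zero and covariance $V_2=A^{-1}B_2(A^{-1})^T$.*

Smoothing therefore removes the term $\xi$. The next result gives two cases in which every linear combination of the equations benefits.

**Proposition 1.** *Suppose that Conditions A1–A6 hold and $\bar g$ is Lipschitz continuous. Then $E(\xi\xi^T)$ is positive definite if either*

(i) *$g$ is a scalar function times a constant matrix, or*

(ii) *the null space of $\operatorname{cov}(a\mid\beta^TX)$ is almost surely constant.*

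Principal Hessian directions falls under (i). Sliced inverse regression falls under (ii) when the constant variance condition holds or $X$ is spherically distributed.

We can now state the main result. As in Ma & Zhu (2013), the comparison concerns asymptotic covariances.

**Theorem 3.** *Under Conditions A1–A6,*
$$
V_2-V_1=A^{-1}E(\xi\xi^T)(A^{-1})^T.
$$
*This matrix is nonnegative definite. It is positive definite if and only if there is no $z\ne0$ with $z^T\xi=0$ almost surely, and in particular under the assumptions of Proposition 1.*

Indeed, $E(\psi_1\mid X)=0$ and $\xi$ is a function of $X$. The two terms in $\psi_2=\psi_1+\xi$ are thus uncorrelated, and $B_2=B_1+E(\xi\xi^T)$.

*Remark* 1. Ma & Zhu (2013) take the positive definiteness of $E(\xi\xi^T)$ as evident, but it can fail for the general equation (1). Let $X=(T,S^T)^T$ be uniform on the sphere of radius $3^{1/2}$ in $\mathbb R^3$, with $T$ scalar. Let $Y=T+\varepsilon$, with independent standard normal noise, so that $\beta=(1,0,0)^T$. Take
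$$
a=(S^T,\,TS^T)^T,\qquad g=(YI_2,\,-I_2).
$$
The linearity condition holds for every $b=(1,\theta^T)^T$, and $U(b)=-\theta/(1+|\theta|^2)$. The index $b^TX$ is uniform on an interval and $\mu_b$ is a polynomial, so Conditions A1–A6 hold for the Epanechnikov kernel. Yet $\xi=TS-TS=0$, and $V_1=V_2$. The same algebra gives $B_1=B_2$ for standard normal $X$.

## 4. Discussion

The proof separates the two ends of the bandwidth range. The restriction $nh^{2m}\to0$, where $m$ is the kernel order, serves only to remove the smoothing bias. The restriction $nh^{2d}\to\infty$, with the polynomial margin in Condition A4, controls all the random remainders. These require no smoothness of the density or the regression functions. There is also no need to match two Jacobians, because both estimating functions are expanded around the same function $U$.

We have kept the scope of the original theorem, in which $g$ is fixed, the bandwidth is deterministic and the estimator is untrimmed. In particular, our lower bound on the smoothed density excludes normal covariates, as does the original lower bound on the density.

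## Appendix

### *List of regularity conditions*

Assume that $b^TX$ has a density $f_b$, and write
$$
r_b=\mu_bf_b,\qquad f_{bh}=K_h*f_b,\qquad r_{bh}=K_h*r_b,\qquad \mu_{bh}=r_{bh}/f_{bh}.
$$
All bounds and order symbols are uniform in $b\in\mathcal B$. The letters $c$ and $C$ denote positive constants, and $|\cdot|$ is the Euclidean norm.

*Condition* A1. The kernel $K$ is a product of $d$ copies of a symmetric univariate kernel of order $m$, which integrates to one, vanishes outside $[-1,1]$ and is Lipschitz continuous on $[-1,1]$.

*Condition* A2. For large $n$, $f_{bh}\ge c$ on the support of $b^TX$.

*Condition* A3. The bias satisfies $E\{|g|\,|\mu_{bh}(b^TX)-\mu_b(b^TX)|\}=o(n^{-1/2})$.

*Condition* A4. The bandwidth has exact order $n^{-\kappa}$, where $(2m)^{-1}<\kappa<(2d)^{-1}$.

*Condition* A5. The variable $W=(1+|g|)(1+|a|)(1+|X|)$ satisfies $E(W^2)<\infty$ and $E(W\mid b^TX=t)f_b(t)\le C$.

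*Condition* A6. The map $b\mapsto\mu_b(b^Tx)$ is differentiable, with derivative bounded by $\ell(x)$, where $E\{|g|^2\ell^2(X)\}<\infty$. The only zero of $U$ in $\mathcal B$ is $\beta$, and $A$ is nonsingular.

Conditions A1 and A4 are those of Ma & Zhu (2013). Conditions A5 and A6 spell out the moments and regularity presupposed by their covariance matrices and Taylor expansions. For bounded $X$, $a$ and $f_b$, Condition A5 holds whenever $E|g|^2<\infty$ and $E(|g|\mid b^TX)$ is bounded.

In place of Conditions A2 and A3, they assume that $f_b$ is bounded away from zero and infinity, and that $f_b$ and $r_b$ have locally Lipschitz derivatives of order $m-1$. They use the resulting Taylor bound
$$
|f_{bh}-f_b|+|r_{bh}-r_b|=O(h^m)
$$
throughout the support. This implies Condition A2. It also implies Condition A3, because $\mu_b$ is then bounded by Condition A5, and
$$
\mu_{bh}-\mu_b=\{r_{bh}-r_b-\mu_b(f_{bh}-f_b)\}/f_{bh}=O(h^m)=o(n^{-1/2}).
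$$

We state the weaker conditions because the Taylor bound disregards the edge of the support, where a density bounded away from zero must jump. Ours can hold in the presence of an edge. For example, let $d=1$, $m=2$ and $K\ge0$, with $b^TX$ uniform on an interval and $\mu_b''$ bounded. Then $f_{bh}\ge f_b/2$ on the interval for small $h$. The bias is $O(h)$ within $h$ of the endpoints and $O(h^2)$ elsewhere, so the expectation in Condition A3 is $O(h^2)=o(n^{-1/2})$.

### *Technical details*

We first take $K$ to be continuous, and treat jumps at $\pm1$ at the end. Put $\rho_n=n^{-1/2}\log n$. By Condition A5, every function $F\ge0$ satisfies
$$
E\{WF(b^TX)\}\le C\int F(t)\,dt.\tag{A1}
$$

**Lemma A1.** *Let $v_\theta(X,Y)$ be functions, possibly depending on $n$, indexed by points of a fixed Euclidean space with $|\theta|\le n^M$. Suppose that*
$$
|v_\theta|\le V,\qquad |v_\theta-v_{\theta'}|\le n^M|\theta-\theta'|V,
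$$
*where $M$ and $V=V(X,Y)$ do not depend on $n$ and $E(V^2)<\infty$. Then $\sup_\theta|\Delta_nv_\theta|=O_p(\rho_n)$.*

*Proof of Lemma* A1. We may assume that $v_\theta$ is real. Move $\theta$ to the nearest point of an $n^{-M-1}$-net of polynomial size, and set $v_\theta$ to zero where $V>n^{1/2}$. This changes $\Delta_nv_\theta$ by at most
$$
(\mathbb P_n+\mathbb P)(n^{-1}V+n^{-1/2}V^2)=O_p(n^{-1/2}).
$$
For each truncated function, Bernstein's inequality gives
$$
\operatorname{pr}(|\Delta_nv_\theta|>s\rho_n)\le2\exp\left\{-\frac{s^2\log^2n}{2E(V^2)+(4/3)s\log n}\right\}\le2n^{-s/2}
$$
for large $n$. Choose $s$ large and sum over the net. □

In particular, if $v_b$ is Lipschitz in $b$ with coefficient $\lambda_nV$, then
$$
\Delta_n(v_b-v_\beta)=O_p\{\lambda_n\rho_n(n^{-1/2}+|b-\beta|)\}.\tag{A2}
$$
To see this, apply the lemma to $(v_b-v_\beta)/\{\lambda_n(n^{-1/2}+|b-\beta|)\}$, which is bounded by $V$ and has Lipschitz coefficient $2n^{1/2}V$.

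Call a scalar function $v_b(X,Y)$ a *weight* if $(1+|X|)|v_b|\le CW$ and $v_b$ is Lipschitz in $b$ with coefficient $CW/h$. Examples are $1$, $|g|$, $1+|a|$ and the entries of $a$.

**Lemma A2.** *Let $v_b$ and $w_b$ be weights, and put $e(t)=\Delta_n\{w_bK_h(b^TX-t)\}$. Under Conditions A1, A4 and A5,*
$$
\sup_t|e(t)|=o_p(1),\qquad \Delta_n\{v_be(b^TX)\}=o_p(n^{-1/2}),\qquad \mathbb P_n\{|g|e^2(b^TX)\}=o_p(n^{-1/2}).
$$

*Proof of Lemma* A2. Choose $0<\gamma<1/4$ with $\kappa(d+2\gamma)<1/2$. There is a random variable $R_n=O_p(\rho_n)$ such that, for all $b$ and all $\omega\in\mathbb R^d$,
$$
|\Delta_n\{v_b\exp(\mathrm i\omega^Tb^TX)\}|\le R_n(1+|\omega|)^\gamma,\tag{A3}
$$
and likewise for $w_b$ and $|g|$. For $|\omega|\le n^{1/\gamma}$ this is Lemma A1 with $\theta=(b,\omega)$. For larger $\omega$, the left side is at most $C(\mathbb P_n+\mathbb P)W=O_p(1)$, while $(1+|\omega|)^\gamma\ge n$.

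For $F(t)=\int F^*(\omega)\exp(\mathrm i\omega^Tt)\,d\omega$, define
$$
\|F\|=\int|F^*(\omega)|(1+|\omega|)^\gamma\,d\omega.
$$
Then
$$
\sup|F|\le\|F\|,\qquad \|F^2\|\le\|F\|^2,\qquad |\Delta_n\{v_bF(b^TX)\}|\le R_n\|F\|.\tag{A4}
$$
The second inequality follows from $1+|\omega+\omega'|\le(1+|\omega|)(1+|\omega'|)$. The third follows by integrating (A3) against $|F^*|$. It holds simultaneously for all $F$, so $F$ may depend on the data.

Each univariate factor of $K$ has a square-integrable derivative. Plancherel's identity and the Cauchy–Schwarz inequality, applied to each factor, therefore give
$$
\int|K^*(\omega)|(1+|\omega|)^{2\gamma}\,d\omega<\infty.\tag{A5}
$$
Since $e^*(\omega)=K^*(h\omega)\Delta_n\{w_b\exp(-\mathrm i\omega^Tb^TX)\}$, we obtain
$$
\|e\|\le CR_nh^{-d-2\gamma}=O_p(n^{-\delta})
$$
for some $\delta>0$. Thus $R_n\|e\|=o_p(n^{-1/2})$, and (A4) gives the first two claims.

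As $K^*$ is bounded, $|e^*(\omega)|\le CR_n(1+|\omega|)^\gamma$. Plancherel's identity now gives $\int e^2\le CR_n\|e\|$. By (A1) and (A4),
$$
\mathbb P_n(|g|e^2)=\mathbb P(|g|e^2)+\Delta_n(|g|e^2)\le CR_n\|e\|+R_n\|e\|^2=o_p(n^{-1/2}).\qquad\square
$$

*Proof of Theorem* 1. By (A1), $f_{bh}$ and $r_{bh}$ are bounded. Differentiate the expectations
$$
f_{bh}(b^Tx)=E[K_h\{b^T(X-x)\}],\qquad r_{bh}(b^Tx)=E[aK_h\{b^T(X-x)\}]
$$
in $b$, and use (A1) with $\int|\nabla K_h|=O(h^{-1})$. Both are Lipschitz in $b$ with coefficient $C(1+|x|)/h$. By Condition A2, $1/f_{bh}(b^Tx)$ and $\mu_{bh}(b^Tx)$ are bounded and have the same Lipschitz property for $x$ in the support of $X$. Hence the entries of $g/f_{bh}$ and $g\mu_{bh}/f_{bh}$, evaluated at $b^TX$, are weights.

*Step* 1: *linearize the ratio.* Let $e_1(t)=\Delta_nK_h(b^TX-t)$ and $e_a(t)=\Delta_n\{aK_h(b^TX-t)\}$. With probability tending to one, $\sup|e_1|\le c/2$. On the support of $b^TX$ we then have
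$$
\hat\mu_b-\mu_{bh}=\frac{e_a-\mu_{bh}e_1}{f_{bh}+e_1}=\frac{e_a-\mu_{bh}e_1}{f_{bh}}+O(|e_a|^2+e_1^2).
$$
Multiply by $g$ and average over the sample. Lemma A2 removes the quadratic term and allows $\mathbb P_n$ to be replaced by $\mathbb P$ in the linear term. Also,
$$
e_a(t)-\mu_{bh}(t)e_1(t)=\mathbb P_n[K_h(b^TX-t)\{a-\mu_{bh}(t)\}],
$$
because the expression being averaged has mean zero. It follows that
$$
\mathbb P_n\{g(\hat\mu_b-\mu_{bh})\}=\mathbb P_n\phi_b+o_p(n^{-1/2}),
$$
where $\mathbb P\phi_b=0$ and
$$
\phi_b(x)=E\left[g(Y)K_h(b^Tx-b^TX)\frac{a(x)-\mu_{bh}(b^TX)}{f_{bh}(b^TX)}\right].
$$
Put $\psi_{bh}=g\{a-\mu_{bh}(b^TX)\}-\phi_b(X)$. Condition A3 gives $\mathbb P\psi_{bh}=U(b)+o(n^{-1/2})$, and therefore
$$
\hat U(b)=U(b)+\Delta_n\psi_{bh}+o_p(n^{-1/2}).
$$

*Step* 2: *replace $\psi_{bh}$ by $\psi_1$.* The bounds at the start of the proof and (A1) show that $|\psi_{bh}|\le CW$ and that $\psi_{bh}$ is Lipschitz in $b$ with coefficient $CW/h$. Since $\kappa<1/2$, we have $\rho_n/h\to0$. Thus (A2) gives
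$$
\Delta_n(\psi_{bh}-\psi_{\beta h})=o_p(n^{-1/2}+|b-\beta|).
$$

At $b=\beta$,
$$
\phi_\beta(x)=(K_h*s_1)(\beta^Tx)\,a(x)-(K_h*s_2)(\beta^Tx),
$$
where $s_1=\bar gf_\beta/f_{\beta h}$ and $s_2=s_1\mu_{\beta h}$ on $\{f_\beta>0\}$, and both vanish elsewhere. Lebesgue's differentiation theorem gives $f_{\beta h}\to f_\beta$ and $r_{\beta h}\to r_\beta$ almost everywhere. The functions $s_1$ and $s_2$ are dominated by the integrable function $C|\bar g|f_\beta$. They therefore converge in $L^1(\mathbb R^d)$ to the restrictions of $\bar g$ and $\bar g\mu_\beta$ to $\{f_\beta>0\}$. Their convolutions with the approximate identity $K_h$ have the same limits.

Since $f_\beta$ is bounded, $\psi_{\beta h}\to gu-\bar gu=\psi_1$ in probability. Domination by $CW$ gives convergence in mean square, so $\Delta_n(\psi_{\beta h}-\psi_1)=o_p(n^{-1/2})$ by Chebyshev's inequality. As $\mathbb P\psi_1=0$, we have proved that
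$$
\hat U(b)=U(b)+\mathbb P_n\psi_1+o_p(n^{-1/2}+|b-\beta|)\tag{A6}
$$
uniformly on $\mathcal B$.

*Step* 3: *solve the equation.* This step is standard; compare Pakes & Pollard (1989). Condition A6 and compactness give $|U(b)|\ge c|b-\beta|$. Evaluating (A6) at $\hat\beta$ yields
$$
c|\hat\beta-\beta|\le O_p(n^{-1/2})+o_p(|\hat\beta-\beta|),
$$
so $\hat\beta-\beta=O_p(n^{-1/2})$. Hence $U(\hat\beta)=A(\hat\beta-\beta)+o_p(n^{-1/2})$, and (A6) gives the stated expansion. The central limit theorem completes the proof. Substituting $b=\beta-A^{-1}\mathbb P_n\psi_1$ in (A6) also shows that approximate roots exist. □

*Proof of Theorem* 2. Apply (A2) to $v_b=g\{a-\mu_b(b^TX)\}$, with $\lambda_n=1$ and $V=|g|\ell$. This gives (A6) with $\tilde U$ and $\psi_2$ in place of $\hat U$ and $\psi_1$. The function $\mu_\beta$ is bounded, being an almost everywhere limit of $\mu_{\beta h}$ on the support, so $|\psi_2|\le CW$. Now repeat Step 3. □

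*Proof of Proposition* 1. A Lipschitz function is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set (Evans & Gariepy, 1992, § 3.1). Both statements hold almost surely at $\beta^TX$, which has a density.

Put $u_b=a-\mu_b(b^TX)$, so that $|u_b|\le|a|+C$ almost surely. Since $E(u_b\mid b^TX)=0$,
$$
U(b)=E[\{\bar g(\beta^TX)-\bar g(b^TX)\}u_b].
$$
By dominated convergence, the derivative of $U$ at $\beta$ in a direction $H$ is $-E(\dot gu)$, where $\dot g$ is the derivative of $\bar g$ at $\beta^TX$ in the direction $H^TX$.

Suppose that $z^T\bar gu=0$ almost surely. It suffices to show that $z^T\dot gu=0$ almost surely for every $H$. Then $z^TA=0$, and so $z=0$.

In case (i), write $\bar g=\bar g_0D$. Where $\bar g_0\ne0$ we have $z^TDu=0$, and where $\bar g_0=0$ its derivative vanishes almost surely. Either way, $z^T\dot gu=0$.

In case (ii), let $\Gamma$ project onto the constant range of $\operatorname{cov}(a\mid\beta^TX)$, so that $u=\Gamma u$ almost surely. The conditional variance of $z^T\bar gu$ is zero, whence $z^T\bar g\Gamma=0$. Thus $z^T\dot g\Gamma=0$, and again $z^T\dot gu=0$. □

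### *Kernels with jumps*

Condition A1 permits jumps at $\pm1$. This case reduces to the continuous one.

Let $F^\circ$ denote the moving average of $F$ over cubes of side $2/n$, and let $J_s$ be the indicator of $[-s,s]^d$. Then
$$
|K-K^\circ|\le L:=C(n^{-1}J_2+J_{1+2/n}-J_{1-2/n})^\circ,\qquad \int L=O(n^{-1}).
$$
The univariate factors have bounded variation, so the Fourier transforms of $K^\circ$ and $L$ are bounded by $C\prod_j\min(1,|\omega_j|^{-1},n|\omega_j|^{-2})$. For these two functions the integral in (A5) is $O(n^{2\gamma d})$. Lemma A2 therefore holds for both if we choose $\gamma$ with $\kappa(d+2\gamma)+2\gamma d<1/2$. Moreover, $\int|\nabla K^\circ|=O(1)$, and replacing $K$ by $K^\circ$ changes $f_{bh}$ and $r_{bh}$ by $O(n^{-1})$. Steps 1 and 2 thus prove (A6) for $K^\circ$.

The numerators and denominators of $\hat\mu_b$ for the two kernels differ by at most
$$
\Lambda(t)=\mathbb P_n\{(1+|a|)L_h(b^TX-t)\}.
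$$
By (A1), $\Lambda$ is a deterministic $O(n^{-1})$ function plus an error of the form in Lemma A2. Hence $\sup\Lambda=o_p(1)$, and with probability tending to one the two versions of $\hat U$ differ by at most
$$
C\,\mathbb P_n(|g|\Lambda)=C\,\mathbb P(|g|\Lambda)+o_p(n^{-1/2}).
$$
Finally, $\mathbb P(|g|\Lambda)\le C\int\Lambda=O_p(n^{-1})$ by (A1). Thus (A6) holds for $K$, and Step 3 applies. □

## References

Andrews, D. W. K. (1995). Nonparametric kernel estimation for semiparametric models. *Economet. Theory* **11**, 560–96.

Bierens, H. J. (1983). Uniform consistency of kernel estimators of a regression function under generalized conditions. *J. Am. Statist. Assoc.* **78**, 699–707.

Escanciano, J. C., Jacho-Chávez, D. T. & Lewbel, A. (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. *J. Economet.* **178**, 426–43.

Evans, L. C. & Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. Boca Raton: CRC Press.

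Henmi, M. & Eguchi, S. (2004). A paradox concerning nuisance parameters and projected estimating functions. *Biometrika* **91**, 929–41.

Hitomi, K., Nishiyama, Y. & Okui, R. (2008). A puzzling phenomenon in semiparametric estimation problems with infinite-dimensional nuisance parameters. *Economet. Theory* **24**, 1717–28.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Am. Statist. Assoc.* **86**, 316–42.

Li, K. C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *J. Am. Statist. Assoc.* **87**, 1025–39.

Ma, Y. & Zhu, L. P. (2012). A semiparametric approach to dimension reduction. *J. Am. Statist. Assoc.* **107**, 168–79.

Ma, Y. & Zhu, L. P. (2013). Efficiency loss and the linearity condition in dimension reduction. *Biometrika* **100**, 371–83.

Mack, Y. P. & Silverman, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Z. Wahr. verw. Geb.* **61**, 405–15.

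Neumann, M. H. & Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* **15**, 223–48.

Newey, W. K. & McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, vol. 4, pp. 2111–245. Amsterdam: Elsevier.

Pakes, A. & Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* **57**, 1027–57.

Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33**, 1065–76.

Shen, Y., Han, F. & Witten, D. (2019). Tail behavior of dependent V-statistics and its applications. arXiv:1902.02761.

Zhu, L. P. & Zhu, L. X. (2007). On kernel method for sliced average variance estimation. *J. Mult. Anal.* **98**, 970–91.
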